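\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Card}{\operatorname{Card}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp estimates for the loss of synchronization in noisy excitatory leaky integrate and fire networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability that a synchronized network of excitatory leaky integrate and fire neurons, driven by independent white noises, loses synchronization at its next firing time. Assume that the drive is at or above threshold, and that the synaptic weights are equal and at most half the distance from reset to threshold. We show that an explicit one-dimensional integral gives this probability up to absolute constants, for every network size and noise intensity, and that the relative error tends to zero whenever the probability does. We deduce a necessary and sufficient condition for stability, and exact asymptotics for small noise and for large networks. For unequal positive weights and the same drives, we give a bound that is uniform in the network size. Finally, we compute the small noise exponential rate on an arbitrary graph, for subthreshold drives above the reset potential and, under the same upper bound on the weights, for all larger drives.
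\end{abstract}

\section{Introduction}

A neuron emits a spike when its membrane potential reaches a threshold. In an excitatory network, this spike raises the potential of other neurons and may make them fire at the same instant. The network is synchronized when the resulting cascade involves every neuron.

For deterministic fully-connected networks, \cite{MS} showed that synchronization is reached from almost every initial state, and \cite{CG} obtained global synchronization for large networks with unequal weights. In these models, identical neurons that have all fired together keep doing so. Noise destroys this property: the potentials spread out after the common reset, and the next cascade may stop early. The lifetime of the synchronized state is governed by the probability $q$ of such a failure.

\cite{NKKC} computed this probability approximately for networks driven by Poisson spike trains. They condition on the time of the first spike, and combine a combinatorial analysis of the cascade with diffusion and Gaussian approximations. A related system, in which independent Brownian particles are all reset when one of them hits a threshold, is studied by \cite{BMS}. There the collective reset is imposed and cannot fail.

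The closest rigorous result, and the best we know of, is the stability theorem of \citet[Theorem~3.1]{GT}. Consider $N$ neurons with leak rate $\gamma$, suprathreshold drive, weights at least $m>0$ and noise intensity $\eps$. Their theorem states that, for $\eps$ small enough,
\begin{equation}\label{eq:GT}
1-q\geq\left(1-\exp\left(-\frac{\gamma m^2}{4\eps}\right)\right)^N .
\end{equation}
The proof confines all the potentials to a tube around the deterministic trajectory, so the bound tends to $0$ as $N$ grows. In their Remark~1, these authors point out that an accurate evaluation of $q$ is linked to the order statistics of $N$ Ornstein--Uhlenbeck processes at the first time one of them hits the threshold, whose law is unknown.

In this paper we obtain such an evaluation. For a drive at or above threshold, and equal weights not exceeding half the distance from reset to threshold, we give an explicit integral that is always comparable to $q$. It is equivalent to $q$ in every regime where $q\to0$, however the parameters vary together. In particular, at any fixed noise intensity, $q$ decays polynomially in $N$. For the same drives and arbitrary weights at least $m$, we replace \eqref{eq:GT} by
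\[
1-q\geq 1-10\exp\left(-\frac{N-1}{N}\,\frac{\gamma m^2}{\eps}\right)\qquad\text{for all }\eps>0,\ N\geq2,
\]
where the factor $(N-1)/N$ cannot be increased. We also treat subthreshold drives above the reset potential, a case that \cite{GT} explored numerically. Their second theorem, on the emergence of synchronization, is not addressed here.

Like \cite{NKKC}, we condition on the first spiking time. We control its law by one-sided versions of the classical tangent approximation for curved boundaries \citep{Lerche}. The main step is to show, uniformly in all the parameters, that a rare failure of the cascade almost always occurs at its first step.

Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:num} compares them with published simulations. The proofs are in Section~\ref{sec:proofs}, except for the first passage estimates, which are in the Appendix.

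\section{Model}\label{sec:model}

We use the model of \cite{GT}, allowing zero weights and subthreshold drive. The neurons are labelled by $I=\{1,\dots,N\}$, with $N\geq2$. In the sub-threshold regime their potentials satisfy
\begin{equation}\label{eq:OU}
dV^i(t)=-\gamma\left(V^i(t)-\beta\right)dt+\sqrt{\eps}\,dW^i_t,
\end{equation}
where $\gamma,\eps>0$ and the $W^i$ are independent Brownian motions.

The firing regime occurs at the successive times $\tau_1<\tau_2<\cdots$ at which a potential reaches the threshold $\theta$. For $j\neq i$, let $H_{ji}\geq0$ be the effect on $i$ of a spike of $j$, and put $H_i(A)=\sum_{j\in A}H_{ji}$ for $i\notin A$. The set $J(n)$ of neurons firing at $\tau_n$ is built as follows. Start from the set $A$ of neurons at threshold, add to $A$ every $i\notin A$ with $V^i(\tau_n-)+H_i(A)\geq\theta$, and repeat until $A$ no longer changes. The neurons of the final set $J(n)$ are reset to $V_r<\theta$. The potential of any other neuron $i$ increases by $H_i(J(n))$.

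We assume $\beta>V_r$ throughout, and write
\[
a=\beta-\theta,\qquad b=\beta-V_r,\qquad L=\theta-V_r=b-a,\qquad \sigma^2=\frac{\eps}{2\gamma},\qquad \nu=N-1 .
\]
The standard Gaussian density and distribution function are denoted by $\varphi$ and $\Phi$.

\section{Results}\label{sec:results}

Let $S_n=\{J(n)=I\}$. For the network started with all its potentials at $V_r$, set
\[
q=\PP\left(J(1)\neq I\right),\qquad q_1=\PP\left(\Card J(1)=1\right).
\]
By the strong Markov property, $\PP(S_{n+1}\mid S_n)=1-q$ for any initial condition such that $\PP(S_n)>0$. Hence the number of firing times until synchronization is lost is geometric with mean $1/q$.

For $\beta\geq\theta$ and $z\in\RR$, define
\[
v(z)=\frac{az+b\sqrt{z^2+(b^2-a^2)/\sigma^2}}{b^2-a^2},
\]
and for $z>0$,
\[
u(z)=\frac{a+z/v(z)}{b},\qquad \rho(z)=1+\frac{b-a/u(z)}{b-a\,u(z)} .
\]
We will see that $1\leq\rho\leq2$. Our main result compares $q$ with
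\begin{equation}\label{eq:E}
\cE=N\int_0^\infty\rho(z)\,\varphi(z)\,\Phi\big(z-m\,v(z)\big)^{N-1}\,dz .
\end{equation}

\begin{theorem}\label{th:main}
Assume that $\beta\geq\theta$ and that $H_{ji}=m\in(0,L/2]$ for all $j\neq i$.
\begin{enumerate}
\item There are absolute constants $c,C>0$ such that $c\,\cE\leq q_1\leq q\leq C\,\cE$.
\item For every $\delta>0$ there is $\delta'>0$, depending only on $\delta$, such that
\[
\min\{q,\cE\}\leq\delta'\quad\Longrightarrow\quad(1-\delta)\,\cE\leq q_1\leq q\leq(1+\delta)\,\cE .
\]
\end{enumerate}
\end{theorem}

The constants do not depend on $N$, $\eps$, $\gamma$, $\beta$, $\theta$, $V_r$ or $m$. The theorem also identifies the mechanism: when the loss of synchronization is rare, it almost always happens because one neuron fires alone.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th:main}, the following statements hold.
\begin{enumerate}
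\item Along any sequence of parameters, $q\to0$ if and only if
\[
\frac{m\log N}{L}+m\sqrt{\frac{\gamma b\log N}{\eps L}}\longrightarrow\infty .
\]
\item If $\eps\to0$ with the other parameters fixed, then $q\sim C_N\,\eps^{(N-1)/2}e^{-R_N/\eps}$, where $C_N>0$ is given in \eqref{eq:CN} and
\[
R_N=\frac{\gamma}{2}\left(\sqrt{B^2+4\nu b^2m^2}-B\right),\qquad B=Nb^2-a^2-\nu(a+m)^2 .
\]
\item If $N\to\infty$ with the other parameters fixed, then, with $\lambda=L/(L-m)$,
\[
q\sim2\lambda\,\Gamma(\lambda^2)\,e^{-\lambda\gamma bm/\eps}\left(\frac{\sqrt{4\pi\log N}}{N}\right)^{\lambda^2-1}.
\]
\end{enumerate}
\end{corollary}

Thus a large network stays synchronized with high probability at any fixed noise intensity, and the power of $N$ does not depend on the noise. If only $N$ and $m$ vary, stability holds exactly when $m\log N\to\infty$.

The next bound is fully explicit and puts no upper restriction on the weights.

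\begin{theorem}\label{th:bound}
Assume that $\beta\geq\theta$ and that $H_{ji}\geq m>0$ for all $j\neq i$. Then for every $\eps>0$ and $N\geq2$,
\[
q\leq10\exp\left(-\frac{N-1}{N}\,\frac{\gamma m^2}{\eps}\right).
\]
\end{theorem}

This implies \eqref{eq:GT} as soon as $\eps\leq\gamma m^2/(4\log10)$. The exponent is the best one that depends only on $N$, $\gamma$ and $m$, because $R_N\to\gamma m^2(N-1)/N$ as $V_r\to-\infty$.

Finally we consider general graphs and drives. Set $d_*=(\theta-\beta)_+$ and, for $d\geq0$,
\[
K_A(d)=\sum_{i\notin A}\big(H_i(A)-d\big)_+^2,\qquad K(d)=\min_{\emptyset\neq A\subsetneq I}K_A(d),
\]
\[
R_0=\inf_{d_*<d<L}\ \gamma b^2\,\frac{d^2+K(d)}{b^2-(a+d)^2}.
\]

\begin{theorem}\label{th:rate}
Let $\beta>V_r$ and $H_{ji}\geq0$. If $\beta>\theta$, assume also that all the weights are at most $L/2$. Then, the other parameters being fixed,
\[
-\lim_{\eps\to0}\eps\log q=R:=
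\begin{cases}
R_0&\text{if }\beta\geq\theta,\\
\min\{R_0,\ \gamma K(\theta-\beta)\}&\text{if }\beta<\theta.
\end{cases}
\]
If $K(d_*)>0$, then $R>0$. If $K(d_*)=0$, then $q\geq2^{1-N}/N$ for every $\eps$.
\end{theorem}

For $\beta\geq\theta$, the condition $K(d_*)>0$ means that the graph of positive weights is strongly connected. For equal weights, $K(d)=\nu(m-d)_+^2$, since $(km-d)_+\geq k(m-d)_+$ and $k^2(N-k)\geq\nu$ for $1\leq k\leq\nu$. So, for equal weights and $V_r<\beta<\theta$, synchronization is stable under small noise if and only if $\beta>\theta-m$.

\begin{remark}
We have not optimized $c$ and $C$, and the proof gives no explicit $\delta'$. For unequal weights in $[m,M]$, with $M\leq L/2$ and $\beta\geq\theta$, Theorem~\ref{th:main} gives $c\,\cE(M)\leq q\leq C\,\cE(m)$, because $q$ is nonincreasing in each weight (see \eqref{eq:cut}).
\end{remark}

\section{Comparison with numerical simulations}\label{sec:num}

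We ran no new simulations. Figure~1 of \cite{GT} uses $N=1599$, $\gamma=100\ \mathrm{s}^{-1}$, $\theta=-55$~mV, $V_r=-70$~mV and equal weights $m=0.75$~mV. Its two suprathreshold drives satisfy the assumptions of Theorem~\ref{th:main}. For these drives and $\eps=5\times10^{-6}\ \mathrm{V}^2/\mathrm{s}$, the right-hand side of \eqref{eq:GT} is below $10^{-40}$, whereas Theorem~\ref{th:bound} gives $1-q\geq0.9998$.

The same simulations show little difference between $\beta=-54.7$~mV and the subthreshold value $\beta=-55.3$~mV. This agrees with Theorem~\ref{th:rate}, which places the loss of small noise stability at $\beta=\theta-m=-55.75$~mV.

\section{Proofs}\label{sec:proofs}

\subsection{The Network at the First Firing Time}

Let $Y^i_t=\theta-V^i(t)$, where $V^i$ solves \eqref{eq:OU} for all $t\geq0$, starting from $V_r$ and without reset. Let $T_i$ be the first zero of $Y^i$. The pairs $(Y^i,T_i)$ are independent copies of a pair $(Y,T)$. We write $F(t)=\PP(T\leq t)$ and $\bar F=1-F$. The time $T$ is finite by recurrence, and it has no atom since $\PP(Y_t=0)=0$. So almost surely a single neuron, the \emph{leader}, reaches $\theta$ at $\tau_1=\min_iT_i$.

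We have $J(1)\neq I$ if and only if some $A\subsetneq I$ containing the leader satisfies
\begin{equation}\label{eq:cut}
Y^i_{\tau_1}>H_i(A)\qquad\text{for all }i\notin A .
\end{equation}
Indeed, $A=J(1)$ satisfies \eqref{eq:cut}, and by induction the cascade never leaves a set that contains the leader and satisfies \eqref{eq:cut}. For equal weights, $J(1)\neq I$ therefore means that, for some $1\leq k\leq\nu$, the $k$-th smallest of the $\nu$ positive numbers $Y^i_{\tau_1}$ exceeds $km$. The case $k=1$ is the event $\Card J(1)=1$.

With $u=e^{-\gamma t}$, the variable $Y_t$ is Gaussian with mean and variance
\[
d_t=bu-a,\qquad\sigma_t^2=\sigma^2(1-u^2).
\]
For $0\leq x\leq L$ and $0<u<1$,
\begin{equation}\label{eq:mono}
\frac{d}{du}\,\frac{d_t-x}{\sigma_t}=\frac{b-(a+x)u}{\sigma(1-u^2)^{3/2}}>0 .
\end{equation}
In particular $\zeta_t=d_t/\sigma_t$ decreases strictly from $+\infty$ to $-a/\sigma$. We set $Z=\zeta_T$.

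\begin{lemma}\label{lem:assoc}
For $t>0$ and $x\geq0$,
\[
\bar F(t)\,\PP(Y_t>x)\leq\PP(T>t,\,Y_t>x)\leq\PP(Y_t>x).
\]
\end{lemma}

\begin{proof}
The covariances of $Y$ are nonnegative. Hence $Y_s=c_sY_t+Y'_s$ for $s\leq t$, with $c_s\geq0$ and $Y'$ independent of $Y_t$. So $\PP(T>t\mid Y_t)$ is a nondecreasing function of $Y_t$, and it is nonnegatively correlated with the indicator of $\{Y_t>x\}$. The upper bound is obvious.
\end{proof}

Until Section~\ref{sec:rate} we assume $\beta\geq\theta$. The number $w=1/\sigma_t$ satisfies $(\zeta_t+aw)^2=b^2(w^2-\sigma^{-2})$, and this equation has a single positive root. Therefore
\begin{equation}\label{eq:v}
1/\sigma_t=v(\zeta_t),\qquad\text{and}\qquad e^{-\gamma t}=u(\zeta_t)\ \text{ if }\zeta_t>0 .
\end{equation}
Thus $u$ increases from $a/b$ to $1$ on $(0,\infty)$. It follows that $\rho$ is nondecreasing, takes its values in $[1,2]$ and tends to $2$. Direct differentiation shows that $v$ is convex, that $|v'|\leq1/L$, and that $v$ attains its minimum $1/\sigma$ at $-a/\sigma\leq0$.

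\begin{lemma}\label{lem:fpt}
The variable $Z$ has a density $f$ with $f\leq2\varphi$ on $\RR$ and $f\geq\rho\varphi$ on $(0,\infty)$. Moreover,
\begin{equation}\label{eq:tail}
\PP(Z\geq z)\leq(1+z^{-2})\int_z^\infty\rho\varphi\qquad\text{for all }z>0 .
\end{equation}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

Let $\xi_{(1)}\geq\dots\geq\xi_{(\nu)}$ and $X_{(1)}\geq\dots\geq X_{(N)}$ be ordered samples of independent standard Gaussian variables. The law of $Y_t$ restricted to $\{T>t\}$ is dominated by its law restricted to $\{Y_t>0\}$, and $\zeta_t-v(\zeta_t)Y_t$ is standard Gaussian. Condition on the identity of the leader and on its hitting time. For equal weights, $f\leq2\varphi$ then gives
\begin{align}
q&\leq2N\int_\RR\varphi(z)\,G_1\big(z,mv(z)\big)\,dz,\label{eq:G1}\\
q-q_1&\leq2N\int_\RR\varphi(z)\,G_2\big(z,mv(z)\big)\,dz,\label{eq:G2}
\end{align}
where
\[
G_j(z,\mu)=\PP\left(\xi_{(1)}<z,\ \ \xi_{(k)}<z-k\mu\text{ for some }j\leq k\leq\nu\right).
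\]
Put $y(z)=z-mv(z)$ and $g(z)=\Phi(y(z))^\nu$. The same conditioning and Lemma~\ref{lem:assoc} give
\begin{equation}\label{eq:q1}
N\,\EE\left[\bar F(T)^\nu g(Z)\right]\leq q_1\leq N\,\EE\left[g(Z)\right].
\end{equation}

\subsection{Proof of the Sharp Estimate (Th.~\ref{th:main})}

We use the decreasing bijection $\chi=-\nu\log\Phi$ from $\RR$ onto $(0,\infty)$, so that $g=e^{-\chi\circ y}$. Lemma~\ref{lem:cascade} bounds the probability that the cascade stops after its first step. Lemma~\ref{lem:loc} shows that, when $\cE$ is small, only early leaders contribute to it. Both rest on the following property.

\begin{lemma}\label{lem:convex}
The function $\sqrt\chi$ is convex.
\end{lemma}

\begin{proof}
\cite{Sampford} proved that $\varphi/(1-\Phi)$ is increasing and convex on $\RR$. So $h=\varphi/\Phi$ is convex and decreases to $0$, and
\[
h(z)^2=2\int_z^\infty h\,|h'|\leq2|h'(z)|\int_z^\infty h .
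\]
Since $\chi(z)=\nu\int_z^\infty h$, this reads $(\chi')^2\leq2\chi\chi''$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:cascade}
For $z\in\RR$ and $\mu>0$, let $D=\frac12\big(\sqrt{\chi(z-2\mu)}-\sqrt{\chi(z)}\big)$. There is an absolute constant $C_0$ such that
\begin{equation}\label{eq:cascade}
G_2(z,\mu)\leq C_0\,\Phi(z-\mu)^\nu\exp\left(\frac{\chi(z)-D^2}{4}\right).
\end{equation}
Let $\Delta(\eta,\eta')$ be the infimum of $D$ over all $N,z,\mu$ such that $\chi(z)\leq\eta$ and $\chi(z-\mu)\geq\eta'$. For each $\eta'>0$, $\Delta(\eta,\eta')\to\infty$ as $\eta\to0$.
\end{lemma}

\begin{proof}
Put $\Lambda=\sqrt{\chi(z)}$. By Lemma~\ref{lem:convex},
\begin{equation}\label{eq:conv}
\sqrt{\chi(z-\mu)}\leq\Lambda+D,\qquad\sqrt{\chi(z-k\mu)}\geq\Lambda+kD\quad(k\geq2).
\end{equation}
The event $\{\xi_{(1)}<z\}$ has probability $e^{-\Lambda^2}$. Given this event, the variables $e_k=(\chi(\xi_{(k)})-\chi(z))/\nu$ are the increasing order statistics of $\nu$ standard exponential variables. By the representation of \cite{Renyi}, $e_k$ has the law of $\sum_{j\leq k}E_j/(\nu-j+1)$, with independent standard exponential $E_j$.

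Take $s=3\nu/(4k)$. Since $k(\nu-k+1)\geq\nu$, we have $s/(\nu-j+1)\leq3/4$ for $j\leq k$, so the conditional mean of $\exp(se_k)$ is at most $4^k$. For $k\geq2$, the inequality $\xi_{(k)}<z-k\mu$ implies $\nu e_k>2k\Lambda D+k^2D^2$. By Markov's inequality, its conditional probability is at most
\[
4^k\exp\left(-\tfrac32\Lambda D-\tfrac34kD^2\right)\leq e^{-2\Lambda D-D^2+\Lambda^2/4}\;4^ke^{-(k-1)D^2/4},
\]
where we used $2\Lambda D\leq\Lambda^2+D^2$ and $3k-5\geq k-1$. If $D\geq3$, then $\sum_{k\geq2}4^ke^{-(k-1)D^2/4}\leq32e^{-D^2/4}$, and so
\[
e^{\Lambda^2}G_2(z,\mu)\leq C_0\,e^{-2\Lambda D-D^2}e^{(\Lambda^2-D^2)/4}
\]
with $C_0=e^{48}$. This also holds if $D<3$: the left side is at most $1$, and $2\Lambda D+\frac54D^2-\frac14\Lambda^2\leq\frac{21}4D^2<48$. The first inequality in \eqref{eq:conv} now gives \eqref{eq:cascade}.

Suppose that the last statement is false. Then there is a sequence of triples $(N,z,\mu)$ along which $\chi(z)\to0$, while $\chi(z-\mu)$ and $\chi(z-2\mu)$ stay in a compact subset of $(0,\infty)$. We may assume that $N$ is constant or tends to infinity. In both cases there are increasing affine maps $\ell_N$ such that $\chi\circ\ell_N$ converges pointwise to a decreasing bijection from $\RR$ onto $(0,\infty)$. In the first case take the identity. In the second, this is the Gumbel limit for Gaussian maxima \citep{LLR}, and the limit is $e^{-x}$. Hence $\ell_N^{-1}(z-\mu)$ and $\ell_N^{-1}(z-2\mu)$ are bounded. So is $\ell_N^{-1}(z)=2\ell_N^{-1}(z-\mu)-\ell_N^{-1}(z-2\mu)$, which contradicts $\chi(z)\to0$.
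\end{proof}

For $0<\eta\leq1/2$, define $z_\eta$ by $\chi(z_\eta)=\eta$. Since $\Phi(-z_\eta)=1-e^{-\eta/\nu}$,
\begin{equation}\label{eq:zeta}
z_\eta>0,\qquad\Phi(-z_\eta)\leq\eta/\nu,\qquad\eta/2\leq N\Phi(-z_\eta)\leq2\eta .
\end{equation}
In particular $z_\eta\to\infty$ as $\eta\to0$, uniformly in $N$. The assumption $m\leq L/2$ gives $y'\geq1/2$, so $y$ is an increasing bijection of $\RR$ and $g$ is increasing. Put
\[
x_\eta=y^{-1}(z_\eta),\qquad\cE_\eta=N\int_{z_\eta}^\infty\rho\varphi g .
\]

\begin{lemma}\label{lem:loc}
For $0<\eta\leq1/2$,
\begin{gather}
N\int_{-\infty}^{z_\eta}\varphi\,g\,e^{\chi/4}\leq5g(z_\eta),\qquad g(z_\eta)\leq\frac2\eta\,\cE_\eta,\label{eq:late}\\
N\Phi(-x_\eta)\leq14\,\eta\,\cE .\label{eq:early}
\end{gather}
Moreover, for fixed $\eta$, $g(z_\eta)=o(\cE)$ along any sequence of parameters such that $\cE\to0$.
\end{lemma}

\begin{proof}
The function $\chi$ is convex and decreasing, and $y(z)<z$. So $(\log g)'=|\chi'\circ y|\,y'\geq|\chi'|/2$, which means that $ge^{\chi/2}$ is nondecreasing. The first expression in \eqref{eq:late} is thus at most
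\[
g(z_\eta)e^{\eta/2}\,N\int_{-\infty}^{z_\eta}\varphi\,\Phi^{\nu/4}\leq4e^{\eta/4}g(z_\eta)\leq5g(z_\eta).
\]
The second inequality follows from $\cE_\eta\geq N\Phi(-z_\eta)g(z_\eta)$.

Let $\mu_0=x_{1/2}-z_{1/2}=mv(x_{1/2})>0$. As $v$ increases on $[0,\infty)$, we have $x_\eta\geq z_\eta+\mu_0$. By log-concavity of $\Phi$ and \eqref{eq:zeta},
\[
\frac{\Phi(-x_\eta)}{\Phi(-x_{1/2})}\leq\frac{\Phi(-z_\eta-\mu_0)}{\Phi(-z_{1/2}-\mu_0)}\leq\frac{\Phi(-z_\eta)}{\Phi(-z_{1/2})}\leq8\eta .
\]
Since $g\geq e^{-1/2}$ on $[x_{1/2},\infty)$, we have $N\Phi(-x_{1/2})\leq e^{1/2}\cE$. This proves \eqref{eq:early}.

Suppose now that $\cE\to0$. On $[z_\eta,z_{\eta/2}]$ we have $\chi\leq\eta$ and, by \eqref{eq:late}, $\chi\circ y\geq M:=\log(\eta/(4\cE))$, which tends to infinity. By Lemma~\ref{lem:convex}, $|\chi'|/\sqrt\chi$ is nonincreasing. Hence $|\chi'\circ y|\geq\sqrt{M/\eta}\,|\chi'|$ on this interval. Integrating $(\log g)'$, we get
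\[
\log\frac{g(z_{\eta/2})}{g(z_\eta)}\geq\frac12\sqrt{\frac M\eta}\;\frac\eta2\longrightarrow\infty .
\]
Since $g(z_{\eta/2})\leq4\cE/\eta$, the last statement follows.
\end{proof}

We can now prove the theorem. On $\{Z\geq z_\eta\}$, Lemma~\ref{lem:fpt} gives $F(T)\leq\PP(Z\geq z_\eta)\leq2\eta/\nu$, so that $\bar F(T)^\nu\geq1-2\eta$. From \eqref{eq:q1}, $f\geq\rho\varphi$ and \eqref{eq:late}, we obtain
\begin{equation}\label{eq:lower}
q_1\geq(1-2\eta)\,\cE_\eta,\qquad0\leq\cE-\cE_\eta\leq10g(z_\eta).
\end{equation}
For the upper bound, we use $f\leq2\varphi$ on $\{Z<z_\eta\}$. The function equal to $g$ on $[z_\eta,\infty)$ and to $0$ elsewhere is nondecreasing, so its mean can be bounded by applying \eqref{eq:tail} to its level sets. This gives
\begin{equation}\label{eq:upper}
q_1\leq10g(z_\eta)+(1+z_\eta^{-2})\,\cE .
\end{equation}

Next insert \eqref{eq:cascade} into \eqref{eq:G2}, and fix $\eta'\in(0,1/2]$. Split the integral into the regions
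\[
\{z<z_\eta\},\qquad\{z_\eta\leq z\leq x_{\eta'}\},\qquad\{z\geq z_\eta,\ z>x_{\eta'}\}.
\]
On the first we use \eqref{eq:late}. On the other two, $e^{\chi/4}\leq2$. On the second, $D\geq\Delta(\eta,\eta')$. On the third we use $g\leq1$ and \eqref{eq:early}. Altogether,
\begin{equation}\label{eq:rest}
q-q_1\leq2C_0\left(5g(z_\eta)+2e^{-\Delta(\eta,\eta')^2/4}\,\cE+28\,\eta'\cE\right).
\end{equation}

Take $\eta=\eta'=1/4$. Then $g(z_\eta)\leq8\cE_\eta\leq8\cE$, and $z_\eta\geq\Phi^{-1}(3/4)$. So \eqref{eq:lower} gives $q_1\geq\cE/162$, while \eqref{eq:upper} and \eqref{eq:rest} give $q\leq C\cE$. This proves the first assertion.

In view of the first assertion, the second one amounts to $q_1/\cE\to1$ and $q/\cE\to1$ along every sequence of parameters with $\cE\to0$. Divide \eqref{eq:lower}--\eqref{eq:rest} by $\cE$ and take lower and upper limits along the sequence. The terms $g(z_\eta)/\cE$ vanish by Lemma~\ref{lem:loc}. Letting $\eta\to0$ and then $\eta'\to0$ completes the proof. \qed

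\subsection{Proof of the Asymptotic Results (Cor.~\ref{cor})}

By Theorem~\ref{th:main}, it is enough to prove the three statements with $\cE$ in place of $q$.

\medskip\noindent\emph{The criterion.} We have $P\leq\cE\leq2P$, where
\[
P=\PP\left(X_{(1)}>0,\ X_{(1)}-X_{(2)}>mv(X_{(1)})\right).
\]
For $z\geq0$,
\[
\max\{v(0),z/L\}\leq v(z)\leq v(0)+z/L,\qquad\frac{\gamma b}{\eps L}\leq v(0)^2\leq\frac{2\gamma b}{\eps L}.
\]
Passing to subsequences, we may assume that $N$ is constant or tends to infinity. If $N$ is constant, then $P\to0$ exactly when $mv(0)\to\infty$, because $m/L\leq1/2$. If $N\to\infty$, then $X_{(1)}/\sqrt{2\log N}\to1$ in probability, and $\sqrt{2\log N}\,(X_{(1)}-X_{(2)})$ converges in law to a standard exponential variable \citep{LLR}. So $P\to0$ exactly when $m\sqrt{\log N}\,(v(0)+\sqrt{\log N}/L)\to\infty$. In both cases this is the stated condition.

\medskip\noindent\emph{Small noise.} Let $v_1,u_1,\rho_1$ be the functions $v,u,\rho$ for $\eps=1$, and let $p(s)=mv_1(s)-s$. The substitution $z=s/\sqrt\eps$ gives
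\[
\cE=\frac{N}{\sqrt\eps}\int_0^\infty\rho_1(s)\,\varphi\left(\frac{s}{\sqrt\eps}\right)\Phi\left(-\frac{p(s)}{\sqrt\eps}\right)^\nu ds .
\]
The function $U(s)=\frac12\big(s^2+\nu p(s)_+^2\big)$ is strongly convex on $\RR$. Its minimizer satisfies $s_*=\nu p(s_*)_+(1-mv_1'(s_*))$. Since $p(0)>0$ and $mv_1'\leq1/2$, both $p(s_*)$ and $s_*$ are positive. We use $\Phi(-x)\sim\varphi(x)/x$ for $s$ near $s_*$, and $\Phi(-x)\leq e^{-x_+^2/2}$ elsewhere. Laplace's method gives $\cE\sim C_N\eps^{\nu/2}e^{-U(s_*)/\eps}$, with
\begin{equation}\label{eq:CN}
C_N=\frac{N\rho_1(s_*)}{\sqrt{U''(s_*)}\,\big(\sqrt{2\pi}\,p(s_*)\big)^{\nu}} .
\end{equation}
By \eqref{eq:v}, near $s_*$ and in the variable $u=u_1(s)$,
\[
U=\gamma\,\frac{(bu-a)^2+\nu(a+m-bu)^2}{1-u^2}.
\]
So for $x=U(s_*)/\gamma$, the quadratic polynomial $(bu-a)^2+\nu(a+m-bu)^2-x(1-u^2)$ has a double root. The vanishing of its discriminant reads $x^2+Bx-\nu b^2m^2=0$. As $x>0$, we get $U(s_*)=R_N$.

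\medskip\noindent\emph{Large networks.} Since $g(z)=\PP(\xi_{(1)}\leq y(z))$,
\[
\cE=N\,\EE\left[\Psi(\xi_{(1)})\right],\qquad\Psi(x)=\int_{y^{-1}(x)_+}^\infty\rho\varphi .
\]
At $+\infty$ we have $v(z)=z/L+\gamma b/(\eps z)+O(z^{-3})$, and therefore $y^{-1}(x)^2=\lambda^2x^2+2\lambda\gamma bm/\eps+o(1)$. Put $w=\Phi(-x)$. Since $\rho\to2$, as $x\to\infty$,
\[
\Psi(x)\sim\frac{2e^{-\lambda\gamma bm/\eps}e^{-\lambda^2x^2/2}}{\sqrt{2\pi}\,\lambda x}\sim\frac2\lambda\,e^{-\lambda\gamma bm/\eps}\,w^{\lambda^2}\left(4\pi\log\frac1w\right)^{(\lambda^2-1)/2}.
\]
The function $\Psi$ is bounded, and $\Phi(-\xi_{(1)})$ has density $\nu(1-w)^{\nu-1}$ on $(0,1)$. The substitution $w=r/\nu$ and dominated convergence give
\[
\cE\sim\frac{2N}{\lambda}\,e^{-\lambda\gamma bm/\eps}\,\Gamma(\lambda^2+1)\,\nu^{-\lambda^2}(4\pi\log\nu)^{(\lambda^2-1)/2},
\]
which is the third statement. \qed

\subsection{Proof of the Explicit Bound (Th.~\ref{th:bound})}

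By \eqref{eq:cut}, we may assume that all the weights equal $m$. Let $\mu=m/\sigma$. Since $v\geq1/\sigma$, \eqref{eq:G1} gives
\[
q\leq2\,\PP\left(X_{(1)}-X_{(k+1)}>k\mu\text{ for some }k\right)\leq2\sum_{k=1}^{\nu}\PP\left(X_{(k)}-X_{(k+1)}>\mu\right).
\]
Let $\mathcal C=\{x\in\RR^N:x_1\geq\dots\geq x_N\}$. Let $w$ be the vector whose first $k$ coordinates equal $1-k/N$ and whose other coordinates equal $-k/N$. Then
\[
\{x\in\mathcal C:x_k-x_{k+1}\geq\mu\}=\mathcal C+\mu w,\qquad|w|^2=k(N-k)/N .
\]
On $\mathcal C$ we have $x\cdot w\geq0$, hence $|x+\mu w|^2\geq|x|^2+\mu^2|w|^2$. So the $k$-th probability in the sum is at most $r^{k(N-k)/N}$, where $r=e^{-\mu^2/2}=e^{-\gamma m^2/\eps}$.

For $1\leq k\leq N/2$,
\[
\frac{k(N-k)}N=\frac\nu N+(k-1)\frac{N-k-1}{N}\geq\frac\nu N+\frac{k-1}4 .
\]
By the symmetry between $k$ and $N-k$, we obtain $q\leq4r^{\nu/N}/(1-r^{1/4})$. If $r\leq1/10$, this is at most $10r^{\nu/N}$. If $r>1/10$, then $10r^{\nu/N}>1\geq q$. \qed

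\subsection{Proof of the Result for General Networks (Th.~\ref{th:rate})}\label{sec:rate}

For $\emptyset\neq A\subsetneq I$, let $P_A(t)=\prod_{i\notin A}\PP(Y_t>H_i(A))$. Conditioning on the leader and on its hitting time, \eqref{eq:cut} and Lemma~\ref{lem:assoc} give
\begin{equation}\label{eq:general}
\max_A\EE\left[\bar F(T)^\nu P_A(T)\right]\leq q\leq N\sum_A\EE\left[P_A(T)\right].
\end{equation}
Let $\omega_t=\gamma/(1-e^{-2\gamma t})$ and $t_*=\sup\{t:d_t>0\}\in(0,\infty]$. Then
\[
R_0=\inf_{0<t<t_*}\omega_t\big(d_t^2+K(d_t)\big).
\]
Gaussian tail estimates give, for $0<t<t_*$,
\[
P_A(t)\leq e^{-\omega_tK_A(d_t)/\eps},\qquad\eps\log P_A(t)\to-\omega_tK_A(d_t),
\]
and the convergence is uniform for $t$ bounded away from $0$.

We also have $\eps\log F(t)\to-\omega_td_t^2$ for $t<t_*$. The lower bound follows from $F(t)\geq\PP(Y_t\leq0)$. For the upper bound, $T\leq t$ implies $\sup_{s\leq t}|Y_s-d_s|\geq d_t$, and \citet[Lemma~5.5]{GT} show that $\eps\log\PP(\sup_{s\leq t}|Y_s-d_s|\geq\delta)\to-\omega_t\delta^2$ for every $\delta>0$. By \eqref{eq:mono}, the function $\omega_td_t^2$ decreases strictly from $+\infty$ on $(0,t_*)$.

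\medskip\noindent\emph{Lower bound on $q$.} For $0<t'<t<t_*$, we have $\eps\log(F(t)-F(t'))\to-\omega_td_t^2$ and $\bar F(t)\to1$. Restrict the left side of \eqref{eq:general} to $\{t'<T\leq t\}$, and let $\eps\to0$ and then $t'\to t$. Optimizing over $A$ and $t$ gives $\liminf\eps\log q\geq-R_0$.

If $\beta<\theta$, then $t_*=\infty$, and $\EE[\bar F(T)^\nu;T>t]=\bar F(t)^N/N\to1/N$ for each $t$. Restricting to $\{T>t\}$ and letting $\eps\to0$ and then $t\to\infty$ gives $\liminf\eps\log q\geq-\gamma K(d_*)$.

\medskip\noindent\emph{Upper bound on $q$.} Fix $t_1<t_*$, and choose $t_0\in(0,t_1)$ with $\omega_{t_0}d_{t_0}^2\geq R_0$. The event $\{T\leq t_0\}$ contributes at most $F(t_0)$ to $\EE[P_A(T)]$. Each interval $(t',t]$ of a partition of $(t_0,t_1]$ contributes at most $F(t)\sup_{(t',t]}P_A$. Refining the partition, we get
\[
\limsup\eps\log\EE\left[P_A(T);T\leq t_1\right]\leq-R_0 .
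\]
It remains to bound $P_A(t)$ for $t>t_1$.

If $\beta\leq\theta$, then $P_A(t)\leq e^{-\gamma K(d_{t_1})/\eps}$, and $K(d_{t_1})\to K(d_*)$ as $t_1\to\infty$. This is enough, because $\gamma K(0)\geq R_0$ when $\beta=\theta$.

If $\beta>\theta$, put $h_i=\min\{H_i(A),L\}$. By \eqref{eq:mono},
\[
P_A(t)\leq\prod_{i\notin A}\PP(Y_{t_1}>h_i)\leq\exp\Big(-\frac{\omega_{t_1}}{\eps}\sum_{i\notin A}(h_i-d_{t_1})_+^2\Big).
\]
Letting $t_1\to t_*$, we only need $\omega_{t_*}\sum_{i\notin A}h_i^2\geq R_0$. If $h_i=H_i(A)$ for all $i\notin A$, the left side is at least $\omega_{t_*}K(0)\geq R_0$. Otherwise it is at least $\omega_{t_*}L^2=\gamma b^2L/(a+b)$. The assumption on the weights gives $K(L/2)=0$, by taking a singleton. The choice $d=L/2$ then yields $R_0\leq\gamma b^2L/(a+3b)$, which is smaller. This proves the limit.

\medskip\noindent\emph{The dichotomy.} If $K(d_*)>0$, the continuous function $d^2+K(d)$ is positive on $[d_*,L]$, so $R>0$. If $K(d_*)=0$, some set $A$ satisfies $H_i(A)\leq d_*$ for all $i\notin A$. For $\beta\geq\theta$, the cascade then fails whenever the leader is in $A$, so $q\geq1/N$. For $\beta<\theta$, we have $d_t\geq d_*$ for all $t$. Hence $P_A\geq2^{-\nu}$, and \eqref{eq:general} gives $q\geq2^{-\nu}/N$. \qed

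\appendix
\section{First Passage Estimates for the Ornstein--Uhlenbeck Process}

We prove Lemma~\ref{lem:fpt}. Recall that $a\geq0$.

\medskip\noindent\emph{Upper bound on the density.} We use the classical renewal equation of Fortet. If $Y$ starts from $0$, it is negative at time $t$ with probability
\[
\kappa(t)=\Phi\left(\frac a\sigma\sqrt{\tanh(\gamma t/2)}\right).
\]
This function is nondecreasing and at least $1/2$. The strong Markov property gives $\Phi(-\zeta_t)=\EE[\kappa(t-T);T<t]$. So, for $s<t$,
\[
\Phi(-\zeta_t)-\Phi(-\zeta_s)\geq\tfrac12\,\PP(s<T\leq t).
\]
Hence $Z$ has a density $f\leq2\varphi$.

\medskip\noindent\emph{Lower bound on the density.} In the time $r=e^{2\gamma t}-1$, we have $Y_t=\sigma e^{-\gamma t}(\psi(r)-\widehat W_r)$, where $\widehat W$ is a standard Brownian motion and
\[
\psi(r)=\frac{b-a\sqrt{1+r}}{\sigma}.
\]
The boundary $\psi$ is convex and nonincreasing, and $z=\zeta_t$ equals $\psi(r)/\sqrt r$. Assume $z>0$, and let $\ell=\psi(r)-r\psi'(r)\geq\psi(r)$ be the intercept of the tangent at $r$. With $u=e^{-\gamma t}$, we have $\sigma\psi=b-a/u$ and $\sigma(2\ell-\psi)=b-au$. Therefore
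\begin{equation}\label{eq:jac}
\rho(z)=\frac{2\ell}{2\ell-\psi},\qquad\left|\frac{dz}{dr}\right|=\frac{2\ell-\psi}{2r^{3/2}} .
\end{equation}

For $r'>r$, the line through $(r,\psi(r))$ and $(r',\psi(r'))$ has a positive intercept. It lies below $\psi$ on $[0,r]$ and above $\psi$ on $[r,r']$. So a path that first meets this line during $(r,r']$ also first meets $\psi$ during $(r,r']$. By the Bachelier--L\'evy formula, the first passage density of $\widehat W$ through a line $s\mapsto\ell_0+\ell_1s$, with $\ell_0>0$, is
\[
\ell_0\,s^{-3/2}\,\varphi\big((\ell_0+\ell_1s)/\sqrt s\big).
\]
Letting $r'\to r$, we see that the first passage density through $\psi$ is at least $\ell r^{-3/2}\varphi(z)$, for almost every $r$ with $\psi(r)>0$. By \eqref{eq:jac}, $f\geq\rho\varphi$ almost everywhere on $(0,\infty)$.

\medskip\noindent\emph{Upper bound on the tail.} The event $\{Z\geq z\}$ means that $\widehat W$ meets $\psi$ by time $r$. In that case it also meets the tangent at $r$ by that time. Given $\widehat W_r=\psi(r)-x$ with $x>0$, the latter event has probability $e^{-2\ell x/r}$. The density of $\widehat W_r$ at $\psi(r)-x$ is at most $r^{-1/2}\varphi(z)e^{\psi(r)x/r}$. Hence
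\[
\PP(Z\geq z)\leq\Phi(-z)+\frac{\sqrt r\,\varphi(z)}{2\ell-\psi}\leq\frac{\varphi(z)}{z}\left(1+\frac{\psi}{2\ell-\psi}\right)=\rho(z)\frac{\varphi(z)}z .
\]
Finally, $\varphi(z)/z\leq(1+z^{-2})\Phi(-z)$ and $\rho$ is nondecreasing, which gives \eqref{eq:tail}. \qed

\end{document}
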